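# Zipf's Law without Heaps' Law on a Finite Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lü, Zhang and Zhou found that a linear rich-get-richer process on a finite vocabulary obeys neither Zipf's law nor Heaps' law. We determine how far this extends when each of $V$ initially identical characters is selected with an arbitrary nondecreasing weight $w(k)$ of its frequency $k$. No such rule gives both laws. If Zipf's law holds down to frequency one at two text lengths, with the same exponent and a small relative error $\eta$ in log-log scale, then with high probability the number of distinct characters, once large, grows between them by a factor of at most $1+O(\eta)$. This order is optimal. Zipf's law alone, however, is possible. For $w(k)=k\ln k\,\ln\ln k\cdots$ and $V\to\infty$, it holds in log-log scale with exponent $\ln t/\ln V$, for text lengths $t$ from a constant multiple of $V$ up to any fixed power of $V$. A fixed rule gives Zipf's law at all lengths $V^a$, $a>1$, if and only if it satisfies an averaged form of $w(k)\sim k\,w(\ln k)$.

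PACS numbers: 89.75.Da, 02.50.Ey

---

Two scaling laws dominate the statistical study of texts. In a text of length $t$, let $N_t$ count the distinct words or characters, and let $Z_t(r)$ be the $r$th largest frequency. Zipf's law [1] says that $Z_t(r)$ is roughly proportional to $r^{-\alpha}$, which corresponds to a frequency distribution with exponent $\beta=1+1/\alpha$. Heaps' law [2] says that $N_t$ grows as a positive power of $t$.

Rich-get-richer explanations of these laws rely on an unlimited supply of new words. The Yule–Simon model [3] introduces them with constant probability, and the urn with triggering [4] enlarges the vocabulary after every novelty. Barabási and Albert [5] likewise argued that preferential attachment must be accompanied by growth.

Lü, Zhang and Zhou [6] observed that Chinese, Japanese and Korean characters violate both laws. They attributed this to the finite vocabulary, using a model in which a character of frequency $k$ has weight $k+\varepsilon$. Tria *et al.* [7] also discuss the failure of the linear urn. Samalam [8] considered the weights $k^\gamma+\varepsilon$ with $\gamma\le1$ and concluded that preferential attachment without growth does not give a power law. When $\sum 1/w(k)<\infty$, one character eventually takes every selection, which is called monopoly. Oliveira [9] and Gottfried and Grosskinsky [10] found the tail of a loser's final frequency, which can be a power law. That tail describes variation between independent runs at fixed $V$, and not the Zipf plot of one text. Forbes [11] observed approximate power laws in single simulated runs with $\gamma$ slightly above 1, and almost linear weights at fixed $V$ are treated in [12].

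Here we consider all nondecreasing weights on a large vocabulary of initially identical characters. We prove that (i) no rule keeps Zipf's law over all ranks while $N_t$ grows appreciably; (ii) the fixed rules that give Zipf's law at all lengths $V^a$, $a>1$, are characterized by one explicit condition; and (iii) such rules exist, and one of them produces the classical exponent $\alpha=1$ over a wide range of lengths. Thus the incompatibility of the two laws extends to every rule, while the failure of Zipf's law does not.

The model has $V$ characters, all initially unused. When the current frequencies are $k_1,\dots,k_V$, the next character is $i$ with probability

$$\frac{w_{k_i}}{\sum_{j=1}^V w_{k_j}},\qquad 0<w_0\le w_1\le w_2\le\cdots. \tag{1}$$

We call $(w_k)$ a *rule* and write $w(x)=w_{\lfloor x\rfloor}$. The deviation from Zipf's law is

$$D_t(\alpha)=\max_{1\le r\le N_t}\left|\ln Z_t(r)-\alpha\ln\frac{N_t}{r}\right|. \tag{2}$$

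The reference line ends at frequency one, which is the smallest frequency in each of the four books analyzed in [6]. Below, $\sim$ means that the ratio tends to 1, and $o(\cdot)$ for random quantities is meant in probability.

We use the exponential embedding of Athreya, Karlin and Rubin [13]. Each character is an independent birth process that jumps from $j$ to $j+1$ at rate $w_j$. The successive births form a text with law (1), and $s_t$ denotes the clock time of the $t$th birth. For real $k>0$, the time at which a given character reaches frequency at least $k$, and its mean, are

$$T_k=\sum_{0\le j<k}\frac{E_j}{w_j},\qquad F(k)=\sum_{0\le j<k}\frac1{w_j}, \tag{3}$$

where the $E_j$ are independent standard exponentials. Let $R_s(k)$ count the characters with $T_k\le s$. It is binomial with mean $m_s(k)=V\,P(T_k\le s)$, and $Z(r)\ge k$ exactly when $R_s(k)\ge r$.

We need two estimates, both valid for every $V$ and every rule. The first is that, for $n\ge8$, with probability at least $1-1/n$,

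$$\left|\sqrt{R_s(k)}-\sqrt{m_s(k)}\right|\le\ln\big[nk(1+R_s(k))\big]\quad\text{for all } s\ge0 \text{ and integers } k\ge1. \tag{4}$$

To see this, fix $k$ and $\ell$ and put $u=\ln[nk(1+\ell)]$. If $R_s(k)=\ell$ and $\sqrt{m_s(k)}>\sqrt\ell+u$ for some $s$, then $R(k)\le\ell$ at the deterministic time when $\sqrt{m(k)}=\sqrt\ell+u$. By Chernoff's bound and the inequality $\ell\ln(\ell/m)-\ell+m\ge(\sqrt\ell-\sqrt m)^2$, this has probability at most $e^{-u^2}\le[nk(1+\ell)]^{-2}$. The opposite deviation is bounded in the same way, and summing over $k$ and $\ell$ proves (4).

The second estimate is a form of Cramér's tilting argument. For $h>0$ define

$$\mu_k(h)=\sum_{j<k}\frac1{w_j+h},\qquad J_k(h)=\sum_{j<k}\varphi\Big(\frac h{w_j}\Big),\qquad \varphi(z)=\ln(1+z)-\frac z{1+z}. \tag{5}$$

Note that $J_k'=-h\mu_k'$ and $z^2/(1+z)^2\le2\varphi(z)\le z^2$. With $\mu=\mu_k(h)$ and $J=J_k(h)$, we have

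$$\tfrac1{10}\,e^{-J-3\sqrt J}\le P(T_k\le\mu)\le e^{-J}. \tag{6}$$

Indeed, under the law $Q$ in which every rate is increased by $h$,

$$P(T_k\le\mu)=e^{-J}\,E_Q\big[e^{h(T_k-\mu)};\,T_k\le\mu\big],$$

which gives the upper bound. Under $Q$, the variable $T_k$ has mean $\mu$ and variance $\sigma^2\le2J/h^2$. A sum of independent exponentials has a log-concave density. Hence its distribution function is log-concave, and it has probability at least $1/e$ on each side of its mean [14]. Chebyshev's inequality then gives $Q(\mu-2\sigma\le T_k\le\mu)\ge1/e-1/4>1/10$, and the lower bound follows.

Such tail estimates determine the Zipf plot. Suppose that $P(T_{V^x}\le s)=V^{-\theta+o(1)}$ at a deterministic time $s$. By Chebyshev's and Markov's inequalities, $R_s(V^x)$ equals $V^{1-\theta+o(1)}$ if $\theta<1$ and vanishes if $\theta>1$, with probability tending to one. Applying this on finer and finer finite grids of $x$, and using monotonicity, gives estimates of $\ln Z(r)$ that are uniform in $r$.

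We begin with the growth of $N_t$.

**Theorem 1.** *For every $b\ge1$ there is a constant $C$ with the following property. Take any $V$, any rule (which may depend on $V$), and any $n\ge C$. With probability at least $1-1/n$, simultaneously for all $t<t'$ with $N_t\ge n$, all $\alpha,\alpha'\in[1/b,b]$ and all $\eta$ with $1/\ln N_t\le\eta\le1/C$, the conditions*

$$D_t(\alpha)\le\eta\ln N_t,\qquad D_{t'}(\alpha')\le\eta\ln N_{t'}$$

*imply*

$$\frac{N_{t'}}{N_t}\le\begin{cases}1+C\eta&\text{if }\alpha'=\alpha,\\[2pt] 1+C/\ln(1/\eta)&\text{in every case.}\end{cases} \tag{7}$$

Heaps' law requires $N_t$ to grow by a fixed factor whenever $t$ doubles. It is therefore incompatible with an accurate Zipf's law, even if the Zipf exponent is allowed to drift within $[1/b,b]$.

*Proof.* We work on the event (4), after which the argument concerns only the deterministic function $m$. Write $N,N',s,s'$ for $N_t,N_{t'},s_t,s_{t'}$. Put $L=\ln N$, $L'=\ln N'$ and $K=N^{1/(2b)}$. Implied constants depend only on $b$, and $C$ is chosen large compared with them. Note that $\eta L\ge1$ and $L\ge C$.

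For $1\le k\le K$, the hypothesis gives $\ln R_s(k)=L-\alpha^{-1}\ln k+O(\eta L)$, so $R_s(k)\ge N^{1/3}$. By (4),

$$\ln m_s(k)=L-\alpha^{-1}\ln k+O(\eta L),\qquad 1\le k\le K, \tag{8}$$

and likewise for the primed quantities. Also $m_s(1)=N(1+O(\eta))$ and $m_{s'}(1)=N'(1+O(\eta))$. Since $m_s(1)=V(1-e^{-w_0s})$ is concave in $s$,

$$N'/N\le(1+O(\eta))\,s'/s. \tag{9}$$

We bound $s'/s$ in three steps.

(i) *The sizes $L$ and $L'$ are close.* We have $m_s(2)\le w_1s\,m_s(1)$, so (8) gives $w_1s\ge e^{-O(\eta L)}$. If $1\le k\le w_1s'/4$, then $T_k-T_1$ has mean at most $s'/4$. Markov's inequality then gives

$$m_{s'}(k)\ge\tfrac12m_{s'/2}(1)\ge\tfrac14m_{s'}(1).$$

By the primed version of (8), this fails at $k=e^{C_1\eta L'}$ for a suitable $C_1=O(1)$. Hence $w_1s'\le e^{O(\eta L')}$, and (9) yields $L'-L=O(\eta L')$. Thus $L'=L+O(\eta L)$.

(ii) *The passage from frequency about $2L$ to $K$ takes mean time at most $2s$.* Put $k_0=\lceil2L\rceil+1$ and $h=w_{k_0}$. By (8), independence and Chernoff's bound,

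$$e^{-L}\le\frac{m_s(K)}{m_s(1)}\le P(T_K-T_1\le s)\le\exp\Big[hs-\sum_{1\le j<K}\ln\Big(1+\frac h{w_j}\Big)\Big].$$

Because the rule is nondecreasing, the terms with $j<k_0$ sum to at least $2L\ln2>L$, and each remaining term is at least $h/(2w_j)$. Therefore

$$F(K)-F(k_0)\le2s. \tag{10}$$

(iii) *Many parts of this passage each take mean time more than $(s'-s)/2$.* Let $1\le k<l\le K$. If $F(l)-F(k)\le(s'-s)/2$, then Markov's inequality gives $m_{s'}(l)\ge m_s(k)/2$. By (8) and step (i), this forces

$$\frac{\ln l}{\alpha'}\le\frac{\ln k}{\alpha}+C_2\eta L,\qquad C_2=O(1). \tag{11}$$

Consequently, if $[k_0,K]$ contains $q$ disjoint intervals $[k,l)$ violating (11), then (10) gives $s'/s\le1+4/q$.

When $\alpha'=\alpha$, cutting $[\sqrt K,K]$ into intervals with $\ln(l/k)=2bC_2\eta L$ gives $q$ of order $1/\eta$. In general, every interval $[k,k^{2b^2})$ with $k\ge N^{\sqrt\eta}$ violates (11). Since $N^{\sqrt\eta}\ge e^{\sqrt L}\ge k_0$, this gives $q$ of order $\ln(1/\eta)$. Equation (9) completes the proof. ∎

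The order $\eta$ in (7) cannot be improved. Fix $\alpha>0$ and put $y=\ln V$. Let $I(u)=u-1-\ln u$, and define $G(x)\in(0,1)$ by $I(1-G(x))=x/\alpha$. The function $G$ is increasing and concave, with $G'(x)=O(x^{-1/2})$ near zero. Take

$$w_0=1/y,\qquad w_j=y\quad(1\le j<y),\qquad w_j=\frac{jy}{G'(y^{-1}\ln j)}\quad(j\ge y).$$

For large $V$ this is a rule. The weights in the last group are at least of order $y^{3/2}$, and $F(V^x)-F(y)\to G(x)$. For $h=\theta y$ and $k=V^x$, it follows that

$$\mu_k(h)\to\frac1{1+\theta}+G(x),\qquad \frac{J_k(h)}y\to\varphi(\theta)=I\Big(\frac1{1+\theta}\Big).$$

By (6), $P(T_{V^x}\le s)=V^{-I(s-G(x))+o(1)}$ whenever $0<s-G(x)<1$. At $s=1$ this equals $V^{-x/\alpha+o(1)}$.

Now fix $0<\delta<1/20$. On the part of $(0,1]$ where $I\le2$ we have $|I'|<20$. So for $x\le2\alpha$, the probability at $s=1+\delta$ is at most $V^{-x/\alpha+20\delta+o(1)}$. Hence $D_t(\alpha)\le21\alpha\delta\ln N_t$ throughout the clock interval $[1,1+\delta]$, with probability tending to one. Over this interval $N\sim Vs/y$ grows by the factor $1+\delta+o(1)$.

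We next ask which rules give Zipf's law by itself.

**Theorem 2.** *For a rule that does not depend on $V$, the following are equivalent.*

*(a) For every $a>1$ there is an $\alpha>0$ such that $D_t(\alpha)=o(\ln V)$ at $t=\lfloor V^a\rfloor$, as $V\to\infty$.*

*(b) For every $x\in(0,1)$,*

$$\lim_{y\to\infty}\ \frac{w(y)}{y}\sum_{e^{xy}\le j<e^y}\frac1{w_j}=\ln\frac1x. \tag{12}$$

*When they hold, $\alpha=a$ and $N_t=V^{1-o(1)}$.*

*Proof that (b) implies (a).* For later use, we allow the limit in (12) to be $c^{-1}\ln(1/x)$ with any $c>0$. Put $A(y)=y/w(y)$. Evaluating $F(e^{xy})-F(e^{xy/2})$ by (12), once at $y$ and once at $xy$, shows that $A(xy)\sim A(y)$. Consequently, for all $x>0$,

$$\frac{w(xy)}{w(y)}\to x,\qquad F(e^{xy})-F(e^y)=A(y)\big[c^{-1}\ln x+o(1)\big]. \tag{13}$$

Thus $w$ is regularly varying with index 1. Potter's bounds [15, Theorem 1.5.6], together with $w\ge w_0$, give a constant $c_1>0$ such that $w(uy)/w(y)\ge c_1\min(u^2,u^{2/3})$ for all $u>0$ and all large $y$.

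Take $y=\ln V$, $k=V^x$ and $h=\theta w(y)$. Writing the sums (5) as integrals over $u=j/y$, dominated convergence gives

$$\frac{J_k(h)}y\to\int_0^\infty\varphi(\theta/u)\,du=\theta,$$

$$\frac{\mu_k(h)-F(k)+F(y)}{A(y)}\to\int_0^1\frac{du}{u+\theta}-\int_1^\infty\frac{\theta\,du}{u(u+\theta)}=-\ln\theta.$$

For $\alpha>0$ define the clock time

$$s(\alpha)=F(V)-F(y)+c^{-1}A(y)\ln\alpha. \tag{14}$$

By (13), $s(\alpha)-F(k)+F(y)=A(y)[c^{-1}\ln(\alpha/x)+o(1)]$. Applying (6) with $\theta$ slightly above and slightly below $(x/\alpha)^{1/c}$, we obtain

$$P\big(T_{V^x}\le s(\alpha)\big)=V^{-(x/\alpha)^{1/c}+o(1)},\qquad x>0. \tag{15}$$

At time $s(\alpha)$ we therefore have $N=V^{1-o(1)}$ and, uniformly in $r\le N$,

$$\frac{\ln Z(r)}{\ln V}=\alpha\Big(1-\frac{\ln r}{\ln V}\Big)^{c}+o(1). \tag{16}$$

Summing over $r$, the text length at this time is $V^{\kappa(\alpha)+o(1)}$, where

$$\kappa(\alpha)=\max_{0\le\rho\le1}\big[\rho+\alpha(1-\rho)^c\big].$$

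The function $\kappa$ is convex, nondecreasing and unbounded, with $\kappa(0)=1$. So each $a>1$ equals $\kappa(\alpha)$ for a unique $\alpha$. If $t=V^{a+o(1)}$, then for each small $\delta>0$ we have $s(\alpha-\delta)<s_t<s(\alpha+\delta)$ with probability tending to one. Frequencies increase with time, so (16) also holds at length $t$. For $c=1$ we have $\kappa(\alpha)=\max(\alpha,1)$, which proves (a) with $\alpha=a$.

*Proof that (a) implies (b).* We proceed in three steps.

(i) *Zipf's law determines the tails.* Fix $\delta\in(0,1)$ and an integer $k>1/\delta$. At $s=V^{-\delta}$ we have $m_s(k)=O(V^{1-k\delta})\to0$. So, with probability tending to one, the text at that time has length below $kV$ and contains at least $w_0V^{1-\delta}/2$ distinct characters. This shows that $N_t=V^{1-o(1)}$ at $t=\lfloor V^a\rfloor$. Summing the frequencies in (a) gives $a=\max(\alpha,1)$, and hence $\alpha=a$.

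Let $y\to\infty$ through the reals and put $V=\lceil e^y\rceil$. For each $\alpha>1$, choose an outcome on which these estimates, the estimate in (a), and (4) with $n=V$ all hold. Its value of $s_t$ is a number $s^*$ satisfying

$$P(T_{e^{xy}}\le s^*)=e^{-y(x/\alpha+o(1))},\qquad 0<x\le1.$$

Fix $x\in(0,1)$ and write $k=e^{xy}$, $l=e^y$ and $\Delta_x=F(l)-F(k)$. Since $P(T_k\le F(k))\ge1/e$, we have $s^*<F(k)$ for large $y$. There are thus $0<h<h'$ with $\mu_k(h)=\mu_l(h')=s^*$, and (6) gives

$$J_k(h)\sim xy/\alpha,\qquad J_l(h')\sim y/\alpha.$$

(ii) *The function $J_l$ is asymptotically linear.* From $k\,\varphi(h/w_{\lceil k\rceil})\le J_k(h)=O(y)$ we get $h/w_{\lceil k\rceil}\to0$. Therefore

$$\Delta_x\sim\mu_l(h)-\mu_k(h)=\mu_l(h)-\mu_l(h')=\int_h^{h'}\frac{dJ_l(z)}z=O(y/h).$$

It follows that $0\le J_l(h)-J_k(h)\le(h/w_{\lceil k\rceil})\,h\Delta_x=o(y)$. In terms of the decreasing function $g_y(u)=y/J_l^{-1}(uy)$, we have shown that

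$$\Delta_x\sim\int_{x/\alpha+o(1)}^{1/\alpha+o(1)}g_y(u)\,du. \tag{17}$$

Neither $\Delta_x$ nor $g_y$ depends on $\alpha$. Given $u,v\in(0,1)$, take $x$ with $v<x^2<1$. Apply (17) with $1/\alpha=xu$ and with $1/\alpha=v/x^2$. Monotonicity of $g_y$ gives

$$(1-o(1))\,x\,u\,g_y(u)\le\frac{\Delta_x}{1-x}\le(1+o(1))\,x^{-2}\,v\,g_y(v).$$

Let $y\to\infty$ and then $x\to1$. By symmetry in $u$ and $v$, we find $u\,g_y(u)\sim v\,g_y(v)$. So $g_y(u)\sim B/u$ with $B=g_y(1/2)/2$, and by monotonicity this holds locally uniformly on $(0,1)$. Hence

$$\Delta_x\sim B\ln(1/x),\qquad J_l(\theta y/B)\sim\theta y\quad(0<\theta<1). \tag{18}$$

(iii) *The scale $B$ is asymptotic to $y/w(y)$.* Let $\nu_y$ put mass $1/y$ at each point $Bw_j/y$ with $j<l$. Then (18) says that $\int\varphi(\theta/u)\,\nu_y(du)\to\theta$. In particular, the measures $\varphi(1/(2u))\,\nu_y(du)$ have bounded mass on the compact interval $[0,\infty]$. The ratio $\varphi(\theta/u)/\varphi(1/(2u))$ extends continuously to this interval, with end values $1$ and $4\theta^2$. Every subsequential weak limit therefore yields constants $d_0,d_\infty\ge0$ and a measure $\nu$ on $(0,\infty)$ with

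$$d_0+d_\infty\theta^2+\int\varphi(\theta/u)\,\nu(du)=\theta,\qquad0<\theta<1.$$

Letting $\theta\to0$ gives $d_0=0$. Differentiating and dividing by $\theta$ gives

$$2d_\infty+\int\frac{\nu(du)}{(u+\theta)^2}=\frac1\theta.$$

By analyticity this holds for all $\theta>0$, so $d_\infty=0$. Since $(u+\theta)^{-2}=\int_0^\infty ze^{-z(u+\theta)}dz$, two applications of the uniqueness theorem for Laplace transforms show that $\nu$ is Lebesgue measure.

Thus, for every $u>0$, the number of $j<l$ with $w_j\le uy/B$ is asymptotic to $uy$. Taking $u$ on either side of 1 gives $w(y)\sim y/B$. The first relation in (18) is now (12). ∎

Condition (12) is an averaged functional equation. Suppose that $w$ is regularly varying with index 1 and that $w(k)\sim c\,k\,w(\ln k)$. The substitution $u=\ln j$ shows that the sum in (12) is asymptotic to $\int_{xy}^y du/(c\,w(u))$, so the limit equals $c^{-1}\ln(1/x)$. To realize this, fix $0<\varepsilon\le1$ and set

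$$w_0=\varepsilon,\qquad w_k=f_c(k)\ \ (k\ge1),\qquad f_c(x)=\begin{cases}x,&0<x\le1,\\ x\max\{1,\,c\,f_c(\ln x)\},&x>1.\end{cases} \tag{19}$$

The function $f_c$ is continuous. Its logarithmic slope $\chi(x)=xf_c'(x)/f_c(x)$ equals either $1$ or $1+\chi(\ln x)/\ln x$, except at isolated points. By induction, $\chi$ is at least 1 and is bounded on bounded intervals. Since $\chi(x)\le1+\chi(\ln x)/2$ for $x\ge e^2$, it is bounded everywhere, and hence tends to 1. Thus $f_c(x)/x$ is nondecreasing and $f_c$ is regularly varying with index 1.

At every length $V^a$ with $a>1$, the Zipf plot of the rule (19) therefore has the shape (16), which is straight exactly when $c=1$. The same value is the threshold for monopoly in this family. For large $z$, replacing $z$ by $e^z$ multiplies $\int_z^{e^z}dx/f_c(x)$ by $1/c$, so $\sum1/w_k$ converges exactly when $c>1$. Table I places these rules among the familiar ones.

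**Table I.** The criterion (12) for several rules.

| Weight for large $k$ | Limit in (12) | Zipf's law at all lengths $V^a$ | Monopoly |
|---|---|---|---|
| $k^\gamma$ or $k(\ln k)^\gamma$, $0\le\gamma\le1$ | $\infty$ | no | no |
| $f_c(k)$, $c<1$ | $c^{-1}\ln(1/x)$ | no | no |
| $f_1(k)$ | $\ln(1/x)$ | yes | no |
| $f_c(k)$, $c>1$ | $c^{-1}\ln(1/x)$ | no | yes |
| $k^\gamma$ or $k(\ln k)^\gamma$, $\gamma>1$ | $0$ | no | yes |

The critical function is $f(x)=f_1(x)=x\ln x\,\ln\ln x\cdots$, where iterated logarithms are included as long as they exceed 1. It is a known borderline example in the theory of series [16]. For this rule we can reach the classical exponent $\alpha=1$ and identify the fluctuations of the leading frequencies.

**Theorem 3.** *Take the rule (19) with $c=1$. There is a constant $M=M(\varepsilon)$ such that the following hold as $V\to\infty$, for any lengths $t=t(V)\ge MV$ with $\ln t/\ln V\to\alpha\in[1,\infty)$.*

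*(i) $D_t(\alpha)=o(\ln V)$, and $N_t/V\to1-e^{-\varepsilon}$ in probability.*

*(ii) If $\alpha>1$, then, in distribution in $\ell^1$,*

$$\Big(\frac{Z_t(r)}t\Big)_{r\ge1}\longrightarrow\Big(\frac{\Gamma_r^{-\alpha}}{\sum_{i\ge1}\Gamma_i^{-\alpha}}\Big)_{r\ge1}, \tag{20}$$

*where $Z_t(r)=0$ for $r>N_t$, and $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.*

The limit in (20) is the Poisson–Dirichlet law $\mathrm{PD}(1/\alpha,0)$ [17], a standard model of Zipf's law on an infinite vocabulary.

*Proof.* (i) The identity $f(k)=kf(\ln k)$ shows that $\int_{\ln k}^k dx/f(x)$ is constant for $k\ge e$. Evaluating at $k=e$ gives

$$\int_{\ln k}^k\frac{dx}{f(x)}=1. \tag{21}$$

With $y=\ln V$ and $A=A(y)\to0$, equation (14) becomes $s(\alpha)=1+A[\ln\alpha+o(1)]$. Both assertions follow from (16) and the law of large numbers once we know that $s_t=s(\alpha)+o(A)$. For $\alpha>1$ this was shown above. For $\alpha=1$ the same argument gives the upper bound on $s_t$. It remains to show that $s_t>1$ with probability tending to one.

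For a large integer $k$, put $z=\ln k$ and $h=f(z)$. Chernoff's bound gives $-\ln P(T_k\le1)\ge\sum_{j<k}\ln(1+h/w_j)-h$. We compare the sum with an integral, losing at most 1 in the term $j=0$, and use (21) to get

$$-\ln P(T_k\le1)\ge\int_0^z\ln\Big(1+\frac hf\Big)dx-\int_z^k\Big[\frac hf-\ln\Big(1+\frac hf\Big)\Big]dx-1.$$

Since $f(x)/x$ is nondecreasing, $h/f(x)\ge z/x$ for $x\le z$, and $h/f(x)\le z/x$ for $x\ge z$. Replacing $h/f$ by $z/x$ and $k$ by $\infty$ therefore lowers the right side, to exactly $z-1$. For $x\le\sqrt z$ we even have $h/f(x)\ge2z/x$, because $f(\ln z)\ge2f(\frac12\ln z)$. This gains a further $\sqrt z\,\ln(3/2)$, so

$$P(T_k\le1)\le\frac ek\Big(\frac23\Big)^{\sqrt{\ln k}}.$$

These bounds are summable, so a character has finite mean frequency at clock time 1. Let $M$ exceed this mean. By the law of large numbers, the text at time 1 is shorter than $MV$ with probability tending to one.

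(ii) Now put $h=w(y)=y/A$, $K=V^\alpha$ and $\psi(s)=\ln P(T_K\le s)$. By (15), $\psi(s(\alpha)+uA)/y\to-e^{-u}$ for each real $u$. Since $\psi$ is concave, the derivatives converge locally uniformly. Thus $\psi'\sim h$ at all points $s(\alpha)+o(A)$.

Label the characters by their times $\tau_1<\tau_2<\cdots$ of reaching $K$. The numbers $e^{\psi(\tau_r)}$ are uniform order statistics, so we may represent them as $\Gamma_r/\Gamma_{V+1}$. Choose $\delta\to0$ so slowly that $V^\delta\to\infty$, $t=V^{\alpha+o(\delta)}$ and $D_t(\alpha)=o(\delta y)$. Then, uniformly in $r\le V^\delta$,

$$\tau_r=s(\alpha)+o(A),\qquad h(\tau_r-\tau_1)=(1+o(1))\ln(\Gamma_r/\Gamma_1). \tag{22}$$

At high frequencies the motion is almost deterministic. We have $\sum_{j\ge\sqrt V}w_j^{-2}\le2V^{-1/2}$, and the mean of $e^{v(E_j-1)}$ is at most $e^{v^2}$ for $|v|\le1/2$. Apply Chernoff's bound with parameter $V^{1/4}$, followed by a union bound. With probability tending to one, every character satisfies

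$$|T_k-T_K-F(k)+F(K)|\le V^{-1/8}\quad\text{for all }\sqrt V\le k\le V^{\alpha+1}. \tag{23}$$

Let $X_r$ be the frequency of character $r$ at time $s_t=s(\alpha)+o(A)$. Equations (13), (22) and (23) give, uniformly in $r\le V^\delta$,

$$X_r=V^{\alpha+o(1)},\qquad F(X_r)=F(K)+s_t-\tau_r+O(V^{-1/8}).$$

For $j=V^{\alpha+o(1)}$ we have $w_j=jf(\ln j)\sim\alpha hj$. Subtracting the equations for $1$ and $r$ therefore yields

$$\ln(X_1/X_r)=(\alpha+o(1))\ln(\Gamma_r/\Gamma_1)+o(1),\qquad r\le V^\delta. \tag{24}$$

By (23) and (24), every other character has frequency at most $2X_{\lfloor V^\delta\rfloor}\le V^{\alpha-\alpha\delta/2}$. Together they contribute at most

$$\sum_{r\ge1}\min\big\{V^{\alpha-\alpha\delta/2},\,V^{o(\delta)}(V/r)^\alpha\big\}=V^{\alpha-(\alpha-1)\delta/2+o(\delta)}=o(t).$$

Since $\alpha>1$ and $\Gamma_r/r\to1$, equation (24) now shows that $(X_r/X_1)_r$ converges in $\ell^1$ to $((\Gamma_1/\Gamma_r)^\alpha)_r$. Normalization and decreasing rearrangement are continuous at this limit, which proves (20). ∎

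The proofs suggest a simple picture. With probability about $e^{-z}$, early luck gives a character the same advantage as starting at frequency $z$. Its later growth follows $dk/ds=f(k)$, which by (21) carries $z$ to $e^z$ in one unit of time. The exponential of an exponentially distributed quantity has a power-law tail. This combination of exponentials is a familiar source of power laws [18], and in the Yule–Simon model the exponentially distributed quantity is the age of a word in the embedded clock. On a finite vocabulary, early luck can play the role of age. It does so only during a short interval of clock time, in which the text lengthens from order $V$ to any fixed power of $V$ while $N_t$ barely changes.

These results delimit the explanation proposed in [6]. For initially identical characters and nondecreasing weights, a finite vocabulary is enough to prevent Zipf's law over all ranks from coexisting with Heaps' law. The exponential Zipf plot depends also on the selection rule. The rule $f$ gives $\beta=1+\ln V/\ln t$ instead, in the sense of cumulative frequencies in log-log scale. Our statements are asymptotic and involve iterated logarithms, so we make no claim about their accuracy for a few thousand characters, nor that writers follow the rule (19). Rules with fading memory or with intrinsic differences between characters lie outside the model (1).

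---

[1] G. K. Zipf, *Human Behavior and the Principle of Least Effort* (Addison-Wesley, 1949).

[2] H. S. Heaps, *Information Retrieval: Computational and Theoretical Aspects* (Academic Press, 1978).

[3] H. A. Simon, Biometrika **42**, 425 (1955).

[4] F. Tria, V. Loreto, V. D. P. Servedio and S. H. Strogatz, Sci. Rep. **4**, 5890 (2014).

[5] A.-L. Barabási and R. Albert, Science **286**, 509 (1999).

[6] L. Lü, Z.-K. Zhang and T. Zhou, *Scaling laws in human language*, arXiv:1202.2903.

[7] F. Tria, V. Loreto and V. D. P. Servedio, *Zipf's, Heaps' and Taylor's laws are determined by the expansion into the adjacent possible*, arXiv:1811.00612.

[8] V. K. Samalam, *Preferential attachment alone is not sufficient to generate scale free random networks*, arXiv:1202.1498.

[9] R. I. Oliveira, Random Struct. Algorithms **34**, 454 (2009).

[10] T. Gottfried and S. Grosskinsky, *Tails of explosive birth processes and applications to non-linear Pólya urns*, arXiv:2406.15006.

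[11] S. Forbes, *A study of the probability distribution of the balls in bins process with power law feedback*, arXiv:2308.10734.

[12] T. Gottfried and S. Grosskinsky, *Asymptotics of generalized Pólya urns with non-linear feedback*, arXiv:2303.01210.

[13] K. B. Athreya and S. Karlin, Ann. Math. Statist. **39**, 1801 (1968). Rubin's construction appears in B. Davis, Probab. Theory Relat. Fields **84**, 203 (1990).

[14] L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007), Sec. 5.

[15] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).

[16] The 69th William Lowell Putnam Mathematical Competition (2008), Problem A4.

[17] J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[18] M. E. J. Newman, Contemp. Phys. **46**, 323 (2005).
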